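# A Short Proof of the Approximation Scheme for Routing Plug-In Hybrid Electric Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy-efficient routing problem (EERP) asks for a route, and an operating mode on each of its segments, that minimize the gasoline used by a plug-in hybrid electric vehicle with a limited battery charge. The main result of Nejad et al. (2017) is a fully polynomial time approximation scheme (FPTAS) for this problem. For any directed network with $n$ nodes, $m$ arcs, and nonnegative consumptions, and for $0<\epsilon\le 1$, it finds a feasible route within a factor $1+\epsilon$ of optimal in $O((mn+n^2\log n)/\epsilon)$ arithmetic operations. We prove this guarantee with a simpler algorithm and a shorter analysis. Earlier proofs first search for tight lower and upper bounds on the optimum, and we remove that stage. Our algorithm rounds the gasoline consumptions relative to its current route, solves the rounded problem, and stops when the consumption fails to halve. One chain of inequalities gives both the accuracy and the running time.

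**Keywords:** energy-efficient routing • restricted shortest path • approximation schemes

## 1. Introduction

A plug-in hybrid electric vehicle (PHEV) can drive a road segment on either gasoline or battery charge. The relative efficiency of the two modes varies between segments, and the charge is limited, so the route and the modes should be chosen together. Nejad et al. (2017) formalized this choice as the energy-efficient routing problem (EERP). Their main result, Theorem 5 of that paper, is an FPTAS that never exceeds the available charge and works on general directed networks. Its running time is

$$O\big((mn+n^2\log n)/\epsilon\big). \tag{1}$$

Such schemes round the gasoline consumptions to multiples of a unit and solve the rounded problem by dynamic programming. The right unit is about $\epsilon\Gamma^*/n$, where $\Gamma^*$ is the optimal consumption. The difficulty is that $\Gamma^*$ is unknown. Much of the work in the existing proofs of (1) goes into a preliminary search that locates $\Gamma^*$ within a constant factor.

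### 1.1. Our Contribution

We prove the bound (1), for nonnegative consumptions and $0<\epsilon\le1$, without that preliminary search. In place of $\Gamma^*$ we use the consumption $U$ of a feasible route that is already known. If solving the rounded problem fails to halve $U$, the unit was fine enough and we are done. Otherwise, we repeat with the new route. A coarse unit makes the dynamic program short, so the work in these repetitions forms a geometric series.

The proof consists of two standard lemmas, both proved here, and the analysis of this loop in Theorem 2. Its only outside ingredient is Dijkstra's algorithm. Nejad et al. phrase their theorem in terms of their own pseudocode. We prove the same guarantee for a different algorithm (see Remark 3).

### 1.2. Related Work

The EERP is a restricted shortest path problem on a multigraph: one additive weight is minimized subject to a bound on another. Approximation schemes for that problem begin with Warburton (1987) and Hassin (1992). Lorenz and Raz (2001) obtained time $O(mn(1/\epsilon+\log\log n))$, and Xue et al. (2008) obtained $O(mn(1/\epsilon+\log\log\log n))$. Neither bound implies (1) on dense networks. Ergun, Sinha, and Zhang (2002) obtained $O(mn/\epsilon)$ on acyclic networks, using tests of varying precision, as Nejad et al. also do.

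Rounding path values to a geometric grid (Tsaggouris and Zaroliagis 2009) needs no search but is slower than (1). The near-linear time algorithm of Ashvinkumar (2026) may exceed the resource bound by a factor $1+\epsilon$, which the EERP does not permit. Schwan and Strehler (2016) give a scheme based on binary search for a hybrid vehicle model with recharging.

The closest work, and the simplest earlier proof of (1) that we know, is that of Holzmüller (2017). He obtains the sharper bound $O(mn/\epsilon+n^2\log n)$ in three stages: a factor-$n$ estimate, a linear search for tight bounds, and a final computation with a second rounding. Table 1 compares the two proofs. Remark 2 recovers his bound from ours in a few lines.

**Table 1.** Steps of the two proofs

| Step | Holzmüller (2017) | This paper |
|---|---|---|
| Dynamic program | Lemma 3 | Lemma 1 |
| Factor-$n$ estimate | Lemma 7 | Lemma 2 |
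| Rounding error | Lemmas 4 and 5 (two roundings) | Inequality (2) (one rounding) |
| Bounds on the optimum from truncated tests | Lemma 12 | Not needed |
| Growth of the rounded optimum between scales | Lemma 13 | Not needed |
| Number and total cost of iterations | Lemma 14 and Theorem 15 | Stopping rule and (2) |
| Separate final computation | Lemma 6 | Not needed |

Our ingredients are known. The dynamic program appears in Xue et al., Holzmüller, and Nejad et al., and the initial route is that of Lorenz and Raz. Holzmüller observed that rounding down, with a dynamic program that stops early, makes the work geometric across scales. Scaling by the value of the current solution, and rescaling when that value halves, was used by Orlin, Punnen, and Schulz (2004) to find approximate local optima. What we add is the combination of the last two ideas, which makes the search for bounds unnecessary.

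### 1.3. Organization

Section 2 defines the problem. Section 3 gives an exact algorithm for integer costs. Section 4 presents the FPTAS and proves the main theorem. Section 5 concludes.

## 2. Energy-Efficient Routing Problem for PHEVs

The road network is a directed graph on a node set $V$, and it may contain cycles. Driving segment $(i,j)$ takes either $w^g_{ij}\ge0$ units of gasoline or $w^e_{ij}\ge0$ units of charge. The *fuel consumption network* $G=(V,A)$ has two parallel arcs for each segment, one per mode. Each arc $a$ has a gasoline consumption $g(a)$ and a charge consumption $e(a)$. The pair $(g(a),e(a))$ equals $(w^g_{ij},0)$ on the gasoline arc and $(0,w^e_{ij})$ on the electric arc. We write $n=|V|$ and $m=|A|\le 2n^2$, and we extend functions on arcs to walks by summation.

Fix an origin $O$, a destination $D\ne O$ reachable from $O$, and a battery charge $C\ge0$. A *route* is a simple path from $O$ to $D$ in $G$. It specifies both the segments and the modes, and it has fewer than $n$ arcs. A route $P$ is *feasible* if $e(P)\le C$. Every all-gasoline route is feasible.

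**Definition 1** (EERP). Find a feasible route $P^*$ whose gasoline consumption $\Gamma^*=g(P^*)$ is minimum.

All data are rational. As in the earlier bounds, each arithmetic operation, comparison, or floor takes one step. With nonnegative arc lengths, Dijkstra's algorithm finds all distances from a source, and a shortest path tree, in time $O(T)$, where $T=m+n\log n$ (Fredman and Tarjan 1987).

The following hardness result of Nejad et al. explains the interest in approximation. We include the standard reduction, although nothing later depends on it.

**Theorem 1.** *Deciding whether $\Gamma^*$ is at most a given number is NP-complete, even if the road network is a path.*

**Proof.** A route is a certificate, so the problem is in NP. It is NP-complete to decide whether some subset of given positive integers $b_1,\dots,b_q$ sums to $C$ (Garey and Johnson 1979). Take a path whose $i$th segment consumes $b_i$ in either mode. Then $\Gamma^*\le\sum_i b_i-C$ if and only if such a subset exists. □

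## 3. Exact Algorithm

In this section, each arc has a *cost* $c(a)\in\mathbb Z_{\ge0}$, and we find a feasible route of minimum cost. In Section 4, the costs will be rounded gasoline consumptions.

### 3.1. Min-Cost Algorithm

Let $E(v,k)$ be the least charge consumed by a walk from $O$ to $v$ of cost exactly $k$, or $\infty$ if there is no such walk. We compute these values for $k=0,1,2,\dots$ using a graph $H_k$ on $V$ and a new source $\sigma$. The arcs of $H_k$ are:

- each arc $a\in A$ with $c(a)=0$, with length $e(a)$;
- for each arc $a\in A$ from $u$ to $v$ with $1\le c(a)\le k$, an arc from $\sigma$ to $v$ with length $E(u,k-c(a))+e(a)$, if this is finite;
- when $k=0$, an arc from $\sigma$ to $O$ with length $0$.

Thus $H_k$ depends only on values $E(\cdot,k')$ with $k'<k$.

**Algorithm 1** (Min-Cost$(c)$)

1. **for** $k=0,1,2,\dots$ **do**
2. &emsp; $E(\cdot,k)\leftarrow$ the distances from $\sigma$ in $H_k$
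3. &emsp; **if** $E(D,k)\le C$ **then** trace back the corresponding walk, delete its cycles, and **return** the resulting route

### 3.2. Properties of Min-Cost

**Lemma 1.** *For nonnegative integer costs $c$, Min-Cost returns a feasible route $P$ of minimum cost in time $O((c(P)+1)\,T)$.*

**Proof.** The walks of cost $0$ are those that use only zero-cost arcs, so line 2 is correct for $k=0$. For $k>0$, split a walk of cost $k$ at its last arc $a$ of positive cost. It consists of a walk of cost $k-c(a)$, then $a$, then zero-cost arcs. Conversely, every such concatenation has cost $k$. By induction, the least charge for the first two parts is the length of the arc of $H_k$ that represents $a$. Hence line 2 is correct for all $k$.

Deleting cycles from a walk increases neither its cost nor its charge. Therefore, the first $k$ with $E(D,k)\le C$ is the minimum cost of a feasible route, and the returned route attains it.

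Each $H_k$ has $n+1$ nodes and at most $m+1$ arcs, so each of the $c(P)+1$ iterations takes time $O(T)$. The walk is read from the stored shortest path trees and has at most $n$ arcs per iteration. Tracing it and deleting its cycles take time linear in its length. □

With integer charge consumptions and integer $C$, the same table solves the EERP exactly. Use $e$ as the cost and $g$ in place of the charge, and take the smallest entry at $D$ over $k=0,\dots,C$. This takes time $O((C+1)T)$, matching the faster exact algorithm of Nejad et al.

## 4. A Fully Polynomial Time Approximation Scheme for EERP: Halve-EER

**Definition 2** (FPTAS). An FPTAS for the EERP takes an instance and a number $0<\epsilon\le1$, and returns a feasible route $P$ with $g(P)\le(1+\epsilon)\Gamma^*$ in time polynomial in the input size and $1/\epsilon$.

### 4.1. Initial Route

**Lemma 2.** *A feasible route $P$ with $g(P)\le n\Gamma^*$ can be found in time $O(T\log n)$.*

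**Proof.** Let $t$ be the least of the values $g(a)$ for which the arcs with gasoline consumption at most $t$ contain a feasible route, and let $P$ be such a route. One run of Dijkstra's algorithm with lengths $e$ tests a candidate value. Sorting and binary search therefore find $t$ and $P$ in time $O(T\log m)=O(T\log n)$. By the minimality of $t$, some arc of $P^*$ consumes at least $t$ units of gasoline. Hence $g(P)\le nt\le n\Gamma^*$. □

### 4.2. Halve-EER Algorithm

The algorithm keeps one feasible route and takes the rounding unit $s$ from it.

**Algorithm 2** (Halve-EER$(G,O,D,C,\epsilon)$)

1. $P\leftarrow$ the route of Lemma 2; **if** $g(P)=0$ **then return** $P$
2. **repeat**
3. &emsp; $U\leftarrow g(P)$; $\;s\leftarrow\epsilon U/(4n)$
4. &emsp; $P\leftarrow$ Min-Cost$(c)$, where $c(a)=\lfloor g(a)/s\rfloor$ for all $a\in A$
5. **until** $g(P)\ge U/2$
6. **return** $P$

### 4.3. Properties of Halve-EER

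**Theorem 2.** *Halve-EER is an FPTAS for the EERP. On every directed network with nonnegative consumptions, and for every $0<\epsilon\le1$, it returns a route $P$ with $e(P)\le C$ and $g(P)\le(1+\epsilon)\Gamma^*$ in $O((mn+n^2\log n)/\epsilon)$ steps.*

**Proof.** Every route held by the algorithm is feasible. If line 1 returns, its route is optimal. Otherwise $\Gamma^*>0$ by Lemma 2, so $U\ge\Gamma^*>0$ in every iteration.

The route $P$ computed in line 4 satisfies

$$g(P)-\frac{\epsilon U}{4}\;\le\; s\,c(P)\;\le\; s\,c(P^*)\;\le\;\Gamma^*. \tag{2}$$

The first inequality holds because rounding loses less than $s$ on each of fewer than $n$ arcs, and $ns=\epsilon U/4$. The second holds because $P$ has minimum cost among feasible routes. The third holds because we round down.

*Accuracy.* When the loop stops, $U\le2g(P)$, so (2) gives $(1-\epsilon/2)\,g(P)\le\Gamma^*$. Since $(1+\epsilon)(1-\epsilon/2)\ge1$, we obtain $g(P)\le(1+\epsilon)\Gamma^*$.

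*Running time.* The successive values $U_1,U_2,\dots$ of $U$ lie in $[\Gamma^*,n\Gamma^*]$, and each is less than half the previous one. Hence the loop stops after $r\le1+\log_2 n$ iterations, and $U_i\ge2^{r-i}\Gamma^*$. By (2), the route found in iteration $i$ has cost

$$c(P)\;\le\;\frac{\Gamma^*}{s}\;=\;\frac{4n}{\epsilon}\cdot\frac{\Gamma^*}{U_i}\;\le\;\frac{4n}{\epsilon}\,2^{\,i-r}.$$

These costs sum to at most $8n/\epsilon$. By Lemmas 1 and 2, the total number of steps is $O((n/\epsilon+\log n)\,T)=O(nT/\epsilon)$, which is (1).

Finally, each $U$ and each finite table entry is a sum of $O(n^2/\epsilon)$ input numbers. Hence all numbers computed have polynomial length, and the bit complexity is polynomial as well. □

The following remarks are not needed for Theorem 2.

**Remark 1.** The proof does not use the fact that each arc consumes only one resource. It applies unchanged to the restricted shortest path problem on directed graphs with nonnegative weights.

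**Remark 2.** On connected networks, Holzmüller's bound $O(mn/\epsilon+n^2\log n)$ follows by appending the final step of Lorenz and Raz (2001). Run Halve-EER with accuracy $1$ to obtain a consumption $U\in[\Gamma^*,2\Gamma^*]$. If $U>0$, call Min-Cost once more with $s=\epsilon U/(2n)$ and $c(a)=\lfloor g(a)/s\rfloor+1$. Its route satisfies

$$g(P)\le s\,c(P)\le s\,c(P^*)\le\Gamma^*+ns\le(1+\epsilon)\Gamma^*,$$

and $c(P)\le\Gamma^*/s+n\le 2n/\epsilon+n$. No arc has cost zero, so all arcs of $H_k$ leave $\sigma$, and each iteration of this last call takes time $O(m)$.

**Remark 3.** The pseudocode of Nejad et al. (their Algorithm 4) needs a correction, because the cap on rounded consumption in its line 16 is too small. Take a single segment with $w^g=w^e=2$, and let $C=1$ and $\epsilon=1/2$. Their search loop is skipped, the only feasible route has rounded consumption $9$, and the cap is $5$, so no route is returned. Halve-EER uses no cap, and Theorem 2 gives the full guarantee that they state.

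## 5. Conclusion

We proved that the EERP with nonnegative consumptions has an FPTAS running in $O((mn+n^2\log n)/\epsilon)$ steps on general directed networks. After a standard initial route, the algorithm is a single loop with one rounding rule. It maintains no interval around the optimum and has no separate final computation. When the consumption halves, the work is covered by a geometric series, and when it does not, the route is accurate enough.

The argument does not reach time $O(mn/\epsilon)$ on all sparse directed networks. Holzmüller (2017) posed that bound as an open problem.

## References

Ashvinkumar V (2026) A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. Preprint, arXiv:2610.18337.

Ergun F, Sinha R, Zhang L (2002) An improved FPTAS for restricted shortest path. *Inform. Processing Lett.* 83(5):287–291.

Fredman ML, Tarjan RE (1987) Fibonacci heaps and their uses in improved network optimization algorithms. *J. ACM* 34(3):596–615.

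Garey MR, Johnson DS (1979) *Computers and Intractability* (Freeman, New York).

Hassin R (1992) Approximation schemes for the restricted shortest path problem. *Math. Oper. Res.* 17(1):36–42.

Holzmüller D (2017) Improved approximation schemes for the restricted shortest path problem. Preprint, arXiv:1711.00284.

Lorenz DH, Raz D (2001) A simple efficient approximation scheme for the restricted shortest path problem. *Oper. Res. Lett.* 28(5):213–219.

Nejad MM, Mashayekhy L, Grosu D, Chinnam RB (2017) Optimal routing for plug-in hybrid electric vehicles. *Transportation Sci.* 51(4):1304–1325.

Orlin JB, Punnen AP, Schulz AS (2004) Approximate local search in combinatorial optimization. *SIAM J. Comput.* 33(5):1201–1214.

Schwan C, Strehler M (2016) Energy-efficient routing of hybrid vehicles. Preprint, arXiv:1601.02371.

Tsaggouris G, Zaroliagis C (2009) Multiobjective optimization: Improved FPTAS for shortest paths and non-linear objectives with applications. *Theory Comput. Systems* 45(1):162–186.

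Warburton A (1987) Approximation of Pareto optima in multiple-objective, shortest-path problems. *Oper. Res.* 35(1):70–79.

Xue G, Zhang W, Tang J, Thulasiraman K (2008) Polynomial time approximation algorithms for multi-constrained QoS routing. *IEEE/ACM Trans. Networking* 16(3):656–669.
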